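# Inductive Learning of Kernel Functions with Relative Margins: Sample and Mistake Bounds for Every Spectrum

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper we ask how much side-information is needed to learn a linear transformation kernel $\phi(x)^TW\phi(y)$. We assume that a target $W^*$ satisfies every constraint with relative margin $\gamma\le1/8$. We do not bound the dimension, the feature norms or the thresholds.

The answer depends on the eigenvalues $\lambda_i$ of $W^*$. For independent constraints, the sample complexity is governed by $\gamma^{-2}\sum_i(\sqrt{\lambda_i}-1)^2$, a squared Bures distance to the input kernel. For adversarial sequences, the number of mistakes is governed by $\gamma^{-2}\sum_i(\lambda_i-1-\ln\lambda_i)$, a LogDet divergence. Both upper bounds cover all linear constraints, including triplets. They are attained by LogDet regularization without knowledge of the spectrum, using a majority vote of solutions in the first case. For the linear kernel on $\ell_2$, we prove lower bounds for every spectrum. These match up to absolute constants, except that the sums omit eigenvalues within $\gamma/8$ of one in the upper bounds and within $3\gamma$ in the lower bounds. For unrestricted Mahalanobis metrics on $\mathbb R^d$, the sample complexity is governed by $\min\{d/\gamma^2,d^2\}$.

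## 1 Introduction

The purpose of learning a kernel function, as opposed to a kernel matrix, is to apply it to new data. Jain, Kulis and Dhillon [1] showed that a kernel matrix learned with a spectral regularizer extends to a linear transformation (LT) kernel function, even in infinite dimensions. They compared the Frobenius, trace and LogDet regularizers experimentally. Their analysis leaves two questions open: how many constraints make the extension correct on new data, and which regularizer needs the fewest?

In this paper, we answer both questions for constraints that some LT kernel satisfies with a *relative* margin. For example, a similar pair should be closer than its threshold by a factor of $1+\gamma$. Our first main result bounds the sample complexity by the squared Bures distance $\|(W^*)^{1/2}-I\|_F^2$ divided by $\gamma^2$. Unlike a radius-margin bound, it contains no radius. LogDet regularization attains the bound even when the LogDet divergence of the target is infinite. For distance constraints and fixed confidence, a single learned kernel suffices. In general we use a vote, and a single kernel loses at most a squared logarithm.

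We then show that, for the linear kernel on $\ell_2$, no learner does better by more than a constant factor, even if it is told the spectrum of the target. The one qualification concerns eigenvalues at distance $\Theta(\gamma)$ from one. In contrast, Frobenius regularization can need quadratically more constraints. Finally, we prove corresponding online bounds, in which the LogDet divergence replaces the Bures distance.

**Related Work:** Existing guarantees fall mostly into two categories. The first consists of generalization bounds based on stability or uniform convergence [4–8], recently developed for triplets in a reproducing kernel Hilbert space [9]. These bounds assume bounded features or distances together with a norm bound on the metric, and they measure errors additively. The second consists of online loss bounds for Frobenius [10] and LogDet [2, 11] updates, also on an additive scale. In comparison, our bounds are unchanged when any constraint is rescaled, and we know of no earlier characterization by spectrum. The LogDet formulation itself is due to [2, 3]. Multiplicative margins for ellipsoids were used for active clustering in [12].

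Our proofs borrow several ideas. Bounding leave-one-out errors by dual variables is classical for support vector machines [13], and our block argument is modeled on stable compression [14]. For general constraints we combine Forster's scaling [15], in the form of a regularized Tyler estimator [16], with random projection and sign counting [17] and Gaussian perturbation [18]. The voting scheme and its analysis are Hanneke's [19]. The online upper bound is a standard Bregman projection argument.

## 2 Learning Framework

Let $\kappa(x,y)=\phi(x)^T\phi(y)$ be the input kernel, with features in a separable Hilbert space. Write $\langle X,Y\rangle=\operatorname{tr}(XY)$ and $d_W(z)=z^TWz$. We consider LT kernels with

$$W=I+\sum_i(\lambda_i-1)v_iv_i^T,$$

where the $v_i$ are orthonormal and the *spectrum* $\lambda=(\lambda_i)$ is a bounded nonnegative sequence. The solutions $\alpha I+\Phi S\Phi^T$ of [1] have this form when $\alpha>0$, after rescaling $\kappa$. Example 3 treats $\alpha=0$.

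A *constraint* is a triple $c=(M,A,b)$, where $M$ and $A$ are symmetric of finite rank and $-A\preceq M\preceq A$. It asserts that $\langle M,W\rangle<b$, and $A$ sets its scale. Its *relative margin* is

$$\mu_W(c)=\frac{b-\langle M,W\rangle}{\langle A,W\rangle}.$$

If the denominator vanishes, we set $\mu_W(c)=+\infty$ when $b>0$ and $-\infty$ otherwise.

A distribution $P$ over constraints is *$\gamma$-realized* by $W^*$ if $\mu_{W^*}(c)\ge\gamma$ almost surely. The learner receives $m$ independent constraints from $P$. It is then shown a new constraint and its negation $(-M,A,-b)$, unordered, and must choose the true one. The error of a kernel is $\operatorname{err}(W)=P(\mu_W\le0)$.

We study the LogDet instance of the framework of [1]:

$$\widehat W=\arg\min_{W\succ0}\ \operatorname{tr}(W-I)-\ln\det W\quad\text{s.t.}\quad\langle M_i+\tfrac\gamma2A_i,W\rangle\le b_i,\ \ 1\le i\le m.\tag{1}$$

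This convex problem is solved on the span of the ranges of the $A_i$, and its solution is extended by the identity. By [1], it can be solved and applied to new points using kernel evaluations alone.

Throughout, $0<\gamma\le1/8$, and $C$ denotes an absolute constant that may change between uses. We make the usual measurability assumptions.

### 2.1 Examples of Constraints

A *distance constraint* compares $d_W(z)$, for $z=\phi(x)-\phi(y)$, with a threshold $u>0$ that may vary between constraints. Here $A=zz^T$ and $(M,b)=\pm(A,u)$. Margin $\gamma$ means $(1+\gamma)d_W(z)\le u$ for a similar pair and $(1-\gamma)d_W(z)\ge u$ for a dissimilar pair.

More generally, an inequality $\sum_ea_ed_W(z_e)<b$ has $M=\sum_ea_ez_ez_e^T$ and $A=\sum_e|a_e|z_ez_e^T$. For a triplet, margin $\gamma$ requires $(1+\gamma)d_W(z)\le(1-\gamma)d_W(z')$. Bounds on kernel values have this form by polarization, and so do the linearized class-probability constraints of [1]. The number of terms plays no role in our bounds.

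## 3 Analysis

We start with the two spectral functions that measure the difficulty of a target.

**Definition 3.1.** *For $W$ with spectrum $\lambda$ and for $\theta\ge0$, let*

$$\mathcal B_\theta(W)=\sum_{|\lambda_i-1|>\theta}(\sqrt{\lambda_i}-1)^2,\qquad\mathcal L_\theta(W)=\sum_{|\lambda_i-1|>\theta}(\lambda_i-1-\ln\lambda_i).$$

*We also write these as $\mathcal B_\theta(\lambda)$ and $\mathcal L_\theta(\lambda)$, and omit the subscript when $\theta=0$.*

Thus $\mathcal B(W)=\|W^{1/2}-I\|_F^2$ is the squared Bures distance [20] from $W$ to $I$, and $\mathcal L(W)$ is the LogDet divergence.

### 3.1 Sample Complexity

We now state our main result. Neither (1) nor Algorithm 1 uses any information about the target other than $\gamma$.

**Theorem 1.** *Let $P$ be $\gamma$-realized by $W^*$, and let $D=1+\mathcal B_{\gamma/8}(W^*)/\gamma^2$. Each of the following holds with probability at least $1-\delta$.*

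*(a) If $P$ consists of distance constraints, then $\operatorname{err}(\widehat W)\le CD\ln(2/\delta)/m$.*

*(b) For arbitrary constraints, $\operatorname{err}(\widehat W)\le C\big(D\ln^2(2m)+\ln(1/\delta)\big)/m$.*

*(c) For arbitrary constraints, Algorithm 1 has error at most $C\big(D+\ln(1/\delta)\big)/m$.*

---

**Algorithm 1** Vote of LogDet kernels, with the subsamples of [19]

1. Keep the first $4^h$ constraints, with $h$ maximal. Call this sample $S$.
2. Define a list $\mathcal S(S,T)$ recursively. If $|S|=1$, its only member is $S\cup T$. Otherwise split $S$ into quarters $S_0,\dots,S_3$, and concatenate $\mathcal S(S_0,T\cup S_2\cup S_3)$, $\mathcal S(S_0,T\cup S_1\cup S_3)$ and $\mathcal S(S_0,T\cup S_1\cup S_2)$.
3. Solve (1) on each of the $3^h\le m$ members of $\mathcal S(S,\emptyset)$. Predict by majority.

---

All proofs are in the supplementary material. Part (a) rests on an identity that bounds the dual variables of (1) by the Bures distance of the target. Deleting constraints with small total dual weight then changes the whole kernel by only a small factor.

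**Theorem 2.** *Let $\kappa$ be the linear kernel on $\ell_2$. Fix any spectrum with $\mathcal B_{3\gamma}(\lambda)\ge256\gamma^2$, and let $\epsilon\le1/8$ and $\delta\le1/100$. Suppose a learner reaches error $\epsilon$ with probability $1-\delta$ on every distribution of distance constraints that is $\gamma$-realized by some kernel with spectrum $\lambda$. Then*

$$m\ge\frac1{C\epsilon}\left(\frac{\mathcal B_{3\gamma}(\lambda)}{\gamma^2}+\ln\frac1\delta\right).$$

Theorems 1(c) and 2 match whenever no eigenvalue satisfies $\gamma/8<|\lambda_i-1|\le3\gamma$. Each such eigenvalue adds only $O(1)$ to $D$. In particular, in the setting of Theorem 2, the class $\{\mathcal B(W)\le B\}$ with $B\ge256\gamma^2$ has sample complexity $\Theta\big((B/\gamma^2+\ln(1/\delta))/\epsilon\big)$.

The argument for part (a) also applies when points, rather than constraints, are sampled.

**Corollary 1.** *Let a fixed symmetric rule assign a distance constraint to each pair of labeled points. Suppose $W^*$ has margin at least $\gamma$ on almost every pair of independent points. Solve (1) on all pairs of $n$ such points. Then, with probability at least*

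$$1-\frac{640\,\mathcal B_{\gamma/8}(W^*)}{\gamma^2(n+1)},$$

*the learned kernel satisfies all $n$ constraints between a new point and the training points.*

Suppose the rule puts same-class pairs below a common threshold and all other pairs above it. On this event, $k$-NN classifies the new point correctly whenever its class has at least $k$ training points.

**Example 1 [Removing nuisance directions]:** Let $W^*$ project out $r$ unknown directions. Then $\mathcal B(W^*)=r$ and $\mathcal L(W^*)=\infty$. Nevertheless, at fixed confidence, (1) learns from $O(r/(\gamma^2\epsilon))$ distance constraints, however large the features are in those directions.

**Example 2 [Amplifying one direction]:** Let $W^*$ have a single eigenvalue $\lambda>3$. For fixed $\gamma,\epsilon,\delta$, LogDet needs $O(\lambda)$ distance constraints. Now use instead a regularizer $\sum_if(\lambda_i)$, where $f\ge0$ is convex, finite on $[1,\infty)$ and zero only at one. For every $m\le f(\lambda/3)/f(4)$, there is a distribution on which its error is at least $1/2$ (Section E). Hence $\|W-I\|_F^2$ needs $\Omega(\lambda^2)$ constraints, and the von Neumann divergence needs $\Omega(\lambda\ln\lambda)$.

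**Example 3 [Trace and Frobenius bounds]:** Let $W^*\succeq0$ have finite trace and eigenvalues $\nu_i$. Suppose all constraints are distance constraints with $\|z\|^2\le R^2u$. Replace $W^*$ by $I+R^2W^*$ and each threshold by $R^2u+\|z\|^2$. The answers are unchanged, the margin remains at least $\gamma/3$, and

$$\mathcal B(I+R^2W^*)\le\sum_i\min\{R^2\nu_i,\ R^4\nu_i^2\}.$$

With these thresholds, Theorem 1 gives trace-norm and Frobenius-norm radius-margin bounds simultaneously.

### 3.2 Uniform Bounds

A triplet does not reveal the scale of the distances it compares, so the dual argument does not apply to it. For general constraints we bound the capacity of the whole class instead.

**Definition 3.2.** *A class $\mathcal W$ **$\gamma$-shatters** $c_1,\dots,c_N$ if, for every $\sigma\in\{\pm1\}^N$, some $W\in\mathcal W$ has $\sigma_i\mu_W(c_i)\ge\gamma$ for all $i$.*

**Theorem 3.** *The class $\{W:\mathcal B(W)\le B\}$ $\gamma$-shatters at most $CB/\gamma^2$ constraints. The class of all positive semi-definite (PSD) matrices on $\mathbb R^d$ $\gamma$-shatters at most $C\min\{d/\gamma^2,d^2\}$ constraints.*

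The proof recovers most of $\sigma$ from $O(\gamma^{-2})$ noisy Gaussian samples of the kernel. We split the feature space into a small subspace, where we count sign patterns, and a complement, where the samples carry little information.

As a consequence, we obtain a margin bound that applies to any learning method and to noisy side-information.

**Theorem 4.** *Let $\mathcal W$ be either class in Theorem 3, with $D=1+B/\gamma^2$ or $D=\min\{d/\gamma^2,d^2\}$ respectively. For any $P$, with probability at least $1-\delta$, every $W\in\mathcal W$ satisfies*

$$\operatorname{err}(W)\le\frac{|\{i:\mu_W(c_i)<\gamma\}|}m+C\sqrt{\frac Dm}\,\ln^{3/2}\Big(2+\frac mD\Big)+\sqrt{\frac{\ln(1/\delta)}{2m}}.$$

**Corollary 2.** *Let $d\ge4$, $\epsilon\le1/8$ and $\delta\le1/100$. For constraints $\gamma$-realized by an arbitrary PSD matrix on $\mathbb R^d$, the sample complexity is*

$$\Theta\left(\frac{\min\{d/\gamma^2,d^2\}+\ln(1/\delta)}\epsilon\right).$$

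Thus a fixed relative margin reduces the quadratic parameter count of a Mahalanobis metric to a linear one, with no assumption on its rank, norm or conditioning.

## 4 Online Kernel Learning

We now let an adversary present the questions one at a time. The learner answers each and is then told the true constraint. The LogDet learner starts from $W=I$. After a mistake on $(M,A,b)$, it moves to the minimizer of

$$D_{\ell d}(W',W)=\mathcal L(W^{-1/2}W'W^{-1/2})\quad\text{s.t.}\quad\langle M+\tfrac\gamma2A,W'\rangle\le b.$$

**Theorem 5.** *On any sequence that $W^*$ satisfies with margin at least $\gamma$, this learner makes at most $192\,\mathcal L_{\gamma/8}(W^*)/\gamma^2$ mistakes.*

*Conversely, take the linear kernel on $\ell_2$, any spectrum $\lambda$ and any learner. There is a sequence of distance constraints, satisfied with margin at least $\gamma$ by a kernel with spectrum $\lambda$, that causes at least $\mathcal L_{3\gamma}(\lambda)/(768\gamma^2)$ expected mistakes. If this quantity is infinite, arbitrarily many mistakes can be forced.*

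The two settings differ in the cost of shrinking a direction. A small eigenvalue $\lambda$ costs order $\gamma^{-2}\ln(1/\lambda)$ mistakes online, but adds at most $\gamma^{-2}$ to $D$. The kernels of Example 1 have no finite mistake bound.

Two questions remain. We do not know whether a single solution of (1) attains the bound of Theorem 1(c). We also give no efficient method for minimizing the bound of Theorem 4 under noise.

# Supplementary Material

## A Preliminaries

**Lemma 1.**

*(i) Compressing $W$ to a finite-dimensional subspace does not increase $\operatorname{tr}f(W)$, for any convex $f\ge0$.*

*(ii) If $\pm M\preceq A$ and $\pm\Delta\preceq\theta W$, then $|\langle M,\Delta\rangle|\le\theta\langle A,W\rangle$.*

*(iii) Let $(1-\theta)W'\preceq W\preceq(1+\theta)W'$ with $\theta<1$. If $\mu_W(c)\ge g$ with $0\le g\le1$, then $\mu_{W'}(c)\ge g-2\theta$.*

*Proof.* For (i), sum Jensen's inequality $f(e^TWe)\le e^Tf(W)e$ over an eigenbasis of the compression.

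For (ii), expand $\langle A+M,\theta W-\Delta\rangle+\langle A-M,\theta W+\Delta\rangle\ge0$, and repeat with $-\Delta$.

For (iii), the two denominators vanish together, in which case the margins agree. Otherwise (ii) gives

$$b-\langle M,W'\rangle\ge g\langle A,W\rangle-\theta\langle A,W'\rangle\ge(g-2\theta)\langle A,W'\rangle.\qquad\square$$

The condition $\pm M\preceq A$ forces $M$ to vanish on the kernel of $A$. By (i), for finitely many constraints we may therefore work in any finite-dimensional space containing the ranges of the $A_i$.

Let $W^\circ$ be $W^*$ with every eigenvalue within $\gamma/8$ of one reset to one. By (iii), it has margin at least $3\gamma/4$ on the true constraints. After compression it satisfies $\mathcal B(W^\circ)\le\mathcal B_{\gamma/8}(W^*)$ and $\mathcal L(W^\circ)\le\mathcal L_{\gamma/8}(W^*)$.

## B The LogDet Solution

Write $B=\mathcal B_{\gamma/8}(W^*)$, which we may assume finite, and $M_i'=M_i+\frac\gamma2A_i$. The matrix $W^\circ$ satisfies the linear constraints of (1) strictly, so a positive definite feasible point exists. Hence (1) has a unique solution, and there are multipliers $p_i\ge0$ with

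$$\widehat W^{-1}=I+\sum_ip_iM_i',\qquad p_i\big(b_i-\langle M_i',\widehat W\rangle\big)=0.\tag{2}$$

These conditions also show that enlarging the ambient space only extends $\widehat W$ by the identity. We call $p_i\langle A_i,\widehat W\rangle$ the *weight* of constraint $i$.

**Lemma 2.** *We have $\mathcal B(\widehat W)\le4B$. For distance constraints, the total weight is at most $5B/\gamma$.*

*Proof.* Put $R=(W^\circ)^{1/2}$. By (2),

$$\begin{aligned}\sum_ip_i\langle M_i',\widehat W-W^\circ\rangle&=\operatorname{tr}\big(I+W^\circ-\widehat W-\widehat W^{-1}W^\circ\big)\\&=\|R-I\|_F^2-\|\widehat W^{1/2}-\widehat W^{-1/2}R\|_F^2.\end{aligned}\tag{3}$$

Each term on the left is nonnegative by complementary slackness. So both squared norms are at most $B$.

Work in an eigenbasis of $\widehat W$, with eigenvalues $w_j$, and put $r_j=R_{jj}\ge0$. The diagonal entries give $\sum_j(w_j-r_j)^2/w_j\le B$ and $\sum_j(r_j-1)^2\le B$. Moreover,

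$$|\sqrt{w_j}-1|\le|\sqrt{w_j}-\sqrt{r_j}|+|\sqrt{r_j}-1|\le\frac{|w_j-r_j|}{\sqrt{w_j}}+|r_j-1|.$$

The triangle inequality in $\ell_2$ proves the first claim.

Now take a distance constraint with $p_i>0$. Write $M_i=yA_i$ with $y=\pm1$, and put $x=\langle A_i,\widehat W\rangle$ and $x^\circ=\langle A_i,W^\circ\rangle$. Then $(y+3\gamma/4)x^\circ\le b_i=(y+\gamma/2)x$. For either sign of $y$, this gives

$$\langle M_i',\widehat W-W^\circ\rangle=(y+\gamma/2)(x-x^\circ)\ge\frac{y+\gamma/2}{y+3\gamma/4}\cdot\frac\gamma4x\ge\frac\gamma5x.$$

Substituting in (3) proves the second claim. $\square$

Call a set of training constraints *light* if its total weight is at most $\gamma/64$.

**Lemma 3.** *Let $W_-$ solve (1) after a light set $T$ is deleted. Then $W_-$ has margin at least $\gamma/4$ on every training constraint, including those in $T$. Also, for any constraint $c$, $\mu_{W_-}(c)\ge\gamma/4$ implies $\mu_{\widehat W}(c)>0$.*

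*Proof.* Let $H=\sum_{i\in T}p_iM_i'$. Optimality of $W_-$ and (2) give, respectively,

$$\langle I-W_-^{-1},\widehat W-W_-\rangle\ge0,\qquad\langle I-\widehat W^{-1}+H,W_--\widehat W\rangle\ge0.$$

Adding them yields

$$\langle\widehat W^{-1}-W_-^{-1},W_--\widehat W\rangle\le\langle H,W_--\widehat W\rangle.$$

Let $t_j$ be the eigenvalues of $\widehat W^{-1/2}W_-\widehat W^{-1/2}$, and put $\theta=\max_j|t_j-1|$. The left side equals $\sum_j(t_j-1)^2/t_j\ge\theta^2/(1+\theta)$. Since $\pm M_i'\preceq2A_i$, Lemma 1(ii) bounds the right side by $\theta\gamma/32$. Hence $\theta\le\gamma/16$, and

$$(1-\tfrac\gamma{16})\widehat W\preceq W_-\preceq(1+\tfrac\gamma{16})\widehat W,\qquad(1-\tfrac\gamma8)W_-\preceq\widehat W\preceq(1+\tfrac\gamma8)W_-.$$

Both claims follow from Lemma 1(iii). $\square$

**Proof of Theorem 1(a).** Put $q=\lfloor640B/\gamma^2\rfloor+1$. The claim is trivial if $m<q$. Otherwise split the sample into $q$ fixed blocks, each of size at least $s=\lfloor m/q\rfloor$. By Lemma 2, at most $320B/\gamma^2\le q/2$ blocks fail to be light.

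Call a block *misleading* if the solution $W_-$ computed without it has $P(\mu_{W_-}<\gamma/4)>\epsilon$, yet has margin at least $\gamma/4$ throughout the block. By independence, a given block is misleading with probability at most $e^{-\epsilon s}$.

If $\operatorname{err}(\widehat W)>\epsilon$, then every light block is misleading, by Lemma 3. Markov's inequality bounds the probability of this by $2e^{-\epsilon s}$. Take $\epsilon=\ln(2/\delta)/s$. $\square$

**Proof of Corollary 1.** Solve (1) on all $n+1$ points. Each constraint involves two points, so at most $640B/\gamma^2$ points have a set of incident constraints that is not light. By exchangeability, the new point is one of them with probability at most $640B/(\gamma^2(n+1))$. Otherwise Lemma 3 applies. $\square$

## C Proof of Theorem 3

We use Warren's bound in the form given in [21]: $N$ real polynomials of degree at most two in $p$ variables, with $1\le p\le N$, have at most $(16eN/p)^p$ sign patterns in $\{-,0,+\}^N$. For $p\le N/50$ this is at most $e^{N/6}$, a bound that also holds when $p=0$. Applied to the entries of $W$, it already gives $N\le Cd^2$ in dimension $d$.

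Suppose $c_1,\dots,c_N$ are shattered by matrices $W_\sigma$ on a finite-dimensional space. Put $r=\lceil1000/\gamma^2\rceil$ and $\tau=1/(100r)$.

**Step 1: an information inequality.** Fix a subspace $U$, and let $\Pi$ project onto $U^\perp$. Call $i$ *bad for $\sigma$* if $\langle A_i,\Pi\rangle>4\langle A_i,W_\sigma\rangle$. We claim that if $\dim U\le2\tau N$ and each $\sigma$ has at most $N/20$ bad indices, then

$$N\le3r\max_\sigma\|\Pi(W_\sigma^{1/2}-I)\|_F^2.\tag{4}$$

Draw $\sigma$ uniformly. Let $G$ and $G'$ be independent standard Gaussian matrices with $r$ columns, and define

$$X=W_\sigma^{1/2}G+\Pi G',\qquad Y_i=\tfrac1r\langle M_i,XX^T\rangle-\langle M_i,\Pi\rangle.$$

Set $\hat\sigma_i=1$ if $Y_i<b_i$, and $\hat\sigma_i=-1$ otherwise.

Given $\sigma$, the columns of $X$ are independent with covariance $\Sigma=W_\sigma+\Pi$. So $Y_i$ has mean $\langle M_i,W_\sigma\rangle$ and variance

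$$\tfrac2r\|\Sigma^{1/2}M_i\Sigma^{1/2}\|_F^2\le\tfrac2r\langle A_i,\Sigma\rangle^2.$$

The inequality holds because $\pm M_i\preceq A_i$ bounds the trace norm of $\Sigma^{1/2}M_i\Sigma^{1/2}$ by $\langle A_i,\Sigma\rangle$.

If $i$ is not bad, then $\langle A_i,\Sigma\rangle\le5\langle A_i,W_\sigma\rangle$. Chebyshev's inequality gives $\Pr(\hat\sigma_i\ne\sigma_i\mid\sigma)\le50/(r\gamma^2)\le1/20$. In the degenerate case $\langle A_i,W_\sigma\rangle=0$, we have $Y_i=0$, and $\hat\sigma_i$ is correct by our convention for $\mu$.

The expected fraction of wrong coordinates is therefore at most $1/10$. Let $h$ be the binary entropy in nats. Fano's inequality in each coordinate and concavity of $h$ bound the mutual information from below:

$$\mathrm I(\sigma;\hat\sigma)\ge N\big(\ln2-h(1/10)\big)\ge N/3.$$

Given $\Pi X$, each $Y_i$ is a fixed polynomial of degree at most two in the remaining $r\dim U\le N/50$ coordinates of $X$. Hence $\mathrm H(\hat\sigma\mid\Pi X)\le N/6$.

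Given $\sigma$ and $G$, the matrix $\Pi X$ is a standard Gaussian on $U^\perp$ shifted by $\Pi W_\sigma^{1/2}G$. Mutual information is at most the mean relative entropy to any reference law that does not depend on $\sigma$. Using the Gaussian shifted by $\Pi G$ as the reference,

$$\mathrm I(\sigma;\Pi X)\le\mathrm I(\sigma;\Pi X\mid G)\le\tfrac12\mathbb E\|\Pi(W_\sigma^{1/2}-I)G\|_F^2\le\tfrac r2\max_\sigma\|\Pi(W_\sigma^{1/2}-I)\|_F^2.$$

Now (4) follows from $\mathrm I(\sigma;\hat\sigma)\le\mathrm I(\sigma;\Pi X)+\mathrm H(\hat\sigma\mid\Pi X)$.

**Step 2: every subfamily has large rank.** Any nonempty $J\subseteq\{1,\dots,N\}$ is also shattered. Compress to the range of $\sum_{i\in J}A_i$ and take $U$ to be that whole space. Then $\Pi=0$ and no index is bad. If $\dim U\le2\tau|J|$, Step 1 would give $|J|\le0$. Therefore

$$\operatorname{rank}\sum_{i\in J}A_i>2\tau|J|.\tag{5}$$

In dimension $d$ this gives $N<50rd$, which proves the second assertion of the theorem.

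**Step 3: scaling the constraints.** For $s\in\mathbb R^N$, define

$$Q(s)=I+\sum_ie^{s_i}A_i,\qquad F(s)=\ln\det Q(s)-\tau\sum_is_i.$$

Let $n$ be the ambient dimension. Choose $a\in(0,1]$ no larger than any nonzero eigenvalue of any of the sums in (5). For $u>0$, apply (5) to $\{i:s_i\ge u\}$. It shows that $Q(s)$ has at least $2\tau|\{i:s_i\ge u\}|$ eigenvalues of size at least $ae^u$. Integrating over $u>0$ gives

$$\ln\det Q(s)-n\ln a\ge2\tau\sum_i\max(s_i,0).$$

Thus $F(s)\ge n\ln a+\tau\|s\|_1$, and $F$ has a minimizer. Write $t_i=e^{s_i}$ and $Q=Q(s)$ at that point. Stationarity gives

$$t_i\langle A_i,Q^{-1}\rangle=\tau\quad\text{for all }i.\tag{6}$$

**Step 4: choosing the subspace.** Now assume $\mathcal B(W_\sigma)\le B$ for all $\sigma$. Let $U$ be spanned by the eigenvectors of $Q$ with eigenvalue greater than two. By (6),

$$\dim U\le2\operatorname{tr}(I-Q^{-1})=2\tau N.$$

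Also $\Pi\preceq2Q^{-1}$, so $t_i\langle A_i,\Pi\rangle\le2\tau$.

Fix $\sigma$, let $J$ be its set of bad indices, and put $H=\sum_{i\in J}t_iA_i$. Then $\langle H,W_\sigma\rangle\le\tau|J|/2$. On the other hand,

$$\begin{aligned}\langle H,W_\sigma\rangle+B&\ge\min_V\big\{\langle H,VV^T\rangle+\|V-I\|_F^2\big\}\\&=\langle H,(I+H)^{-1}\rangle\ge\langle H,Q^{-1}\rangle=\tau|J|.\end{aligned}$$

Here the minimum is attained at $V=(I+H)^{-1}$, and we used $I+H\preceq Q$. Hence $|J|\le2B/\tau=200rB$.

If $N>4000rB$, Step 1 applies and gives $N\le3rB$, a contradiction. So $N\le4000rB$. $\square$

## D Uniform Convergence and Voting

**Proof of Theorem 4.** Let $g_W(c)$ be $1-\mu_W(c)/\gamma$, clipped to $[0,1]$. Then

$$\mathbf 1[\mu_W\le0]\le g_W\le\mathbf 1[\mu_W<\gamma].$$

Let $\operatorname{fat}(t)$ be the largest number of constraints $c_i$ with levels $\ell_i$ for which every pattern of the alternatives $g_W(c_i)\le\ell_i$ and $g_W(c_i)\ge\ell_i+t$ occurs. For such a family, put $\theta_i=\gamma(1-\ell_i-t/2)\in[0,\gamma]$. The constraint $(M_i+\theta_iA_i,\,2A_i,\,b_i)$ has margin $(\mu_W(c_i)-\theta_i)/2$. These new constraints are therefore $(\gamma t/4)$-shattered, and Theorem 3 gives

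$$\operatorname{fat}(t)\le CD/t^2.\tag{7}$$

By [22, Theorem 1], a class of functions bounded by one has $L_2$ covering number at most $(2/t)^{C\operatorname{fat}(t/C)}$ at scale $t$, under every probability measure. Our class thus has entropy at most $CDt^{-2}\ln(2/t)$.

We may assume $m\ge D$. Symmetrization and Dudley's entropy integral, truncated at $\sqrt{D/m}$, bound the expected uniform deviation by $C\sqrt{D/m}\,\ln^{3/2}(2+m/D)$. McDiarmid's inequality supplies the last term. $\square$

**Proof of Theorem 1(b).** We use the following margin bound [23]. Suppose a $[0,1]$-valued class has $\operatorname{fat}(t_0)\le D'$, where $t_0$ is a suitable absolute constant and $D'\ge1$. With probability $1-\delta$, every member $g$ that vanishes on the sample satisfies

$$P(g=1)\le C\big(D'\ln^2(2m)+\ln(1/\delta)\big)/m.$$

By Lemma 2, $\widehat W$ lies in the fixed class $\mathcal W=\{W:\mathcal B(W)\le4\mathcal B_{\gamma/8}(W^*)\}$. Define $g_W$ with margin $\gamma/2$, so that $g_{\widehat W}$ vanishes on the sample, and apply (7). $\square$

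**Proof of Theorem 1(c).** We follow [19]. By Lemma 2, every voter lies in the class $\mathcal W$ above. Put $\ell=D+\ln(9/\delta)\le4(D+\ln(1/\delta))$.

By Theorem 4, there is an absolute constant $C_1\ge4$ with the following property. For any distribution and any sample of size at least $C_1\ell$, with probability $1-\delta/9$, every $W\in\mathcal W$ with margin at least $\gamma/2$ on the sample has error at most $1/200$.

Let $C_2=400C_1$, and say that a vote errs when at least half of its voters err. We prove by induction on $m=|S|$ that, for every fixed set $T$ of constraints on which $W^*$ has margin at least $\gamma$, the vote over $\mathcal S(S,T)$ has error at most $C_2(D+\ln(1/\delta))/m$ with probability $1-\delta$. The case $m=1$ is trivial.

For $i=1,2,3$, let $E_i$ be the error region of the vote over the sublist that omits $S_i$. It is independent of $S_i$. By induction, $P(E_i)\le4C_2\ell/m$ with probability $1-\delta/9$.

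Suppose $P(E_i)\ge8C_1\ell/m$. By the Chernoff bound, $S_i$ has at least $C_1\ell$ members in $E_i$ with probability $1-\delta/9$. These are independent draws from $P(\cdot\mid E_i)$, and every voter in the other two sublists was trained on them. So, with probability $1-\delta/9$, each such voter errs on a part of $E_i$ of measure at most

$$P(E_i)/200\le8C_1\ell/m.$$

If $P(E_i)<8C_1\ell/m$, the bound $8C_1\ell/m$ holds trivially. The failure probabilities sum to at most $\delta$.

Wherever the full vote errs, the vote over some sublist errs, and so do at least a quarter of the voters outside that sublist. The error is therefore at most

$$3\cdot4\cdot8C_1\ell/m\le C_2\big(D+\ln(1/\delta)\big)/m.\qquad\square$$

## E Lower Bounds

We use the standard PAC lower bound [24]: if all answer patterns on $N\ge2$ questions are realizable, then every learner needs $\Omega((N+\ln(1/\delta))/\epsilon)$ examples, for $\epsilon\le1/8$ and $\delta\le1/100$. Each question below compares $d_W(z)$ with a threshold $u$. The true constraint has margin $|d_W(z)-u|/d_W(z)$.

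**Proof of Theorem 2.** Give each eigenvalue its own subspace of $\ell_2$, orthogonal to the others, and place its eigenvector and its questions there. Shattered families in different subspaces then combine. It suffices to show that an eigenvalue $\lambda$ with $|\lambda-1|>3\gamma$ shatters at least $\rho^2/(128\gamma^2)$ questions, where $\rho=|\sqrt\lambda-1|$. Put $N=\lfloor\rho^2/(64\gamma^2)\rfloor$.

If $N=0$, one question is enough. Take $z=e_0$ and let the eigenvector be $e_0$ or $e_1$, so that $d_W(z)$ is $\lambda$ or $1$. Since $|\lambda-1|>3\gamma$, we have $(1+\gamma)\min(1,\lambda)\le(1-\gamma)\max(1,\lambda)$. Use the right side as the threshold.

If $N\ge1$, then $N\ge\rho^2/(128\gamma^2)\ge\rho^2/2$. Let $a=1/\sqrt{\max(1,\lambda)}$, and take

$$v_\sigma=\frac1{\sqrt2}\Big(e_0+\frac1{\sqrt N}\sum_{j=1}^N\sigma_je_j\Big),\qquad z_j=ae_0+e_j.$$

Then

$$d_W(z_j)=1+a^2+\frac{\lambda-1}2\Big(a+\frac{\sigma_j}{\sqrt N}\Big)^2=u+\sigma_j\frac{(\lambda-1)a}{\sqrt N},$$

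where $u>0$ does not depend on $\sigma$. The gap from $u$ is at least $\rho/\sqrt N\ge8\gamma$. For $\lambda\le1$ we have $d_W(z_j)\le2$. For $\lambda>1$ we have $d_W(z_j)\le3+(\rho^2+2\rho)/N\le8$. Every margin is thus at least $\gamma$. $\square$

**Proof of Corollary 2.** For the upper bound, repeat the proof of Theorem 1(c) with the second class of Theorem 4.

For the lower bound, let $n=\lfloor d/2\rfloor$ and $s=\min\{n,\lfloor1/(4\gamma^2)\rfloor\}$. Fix $s$ positions in each column of an $n\times n$ matrix $Z$. Fill them with arbitrary values $\pm s^{-1/2}$, and set the other entries to zero. Put $W=[I\ \ Z]^T[I\ \ Z]$.

For a chosen position $(i,j)$, the vector $z=(e_i,e_j)$ has $d_W(z)=2+2Z_{ij}\le4$. With threshold two, its margin is at least $1/(2\sqrt s)\ge\gamma$. This shatters $ns=\Omega(\min\{d/\gamma^2,d^2\})$ questions. $\square$

**Proof of the claim in Example 2.** Let $W^*=I+(\lambda-1)e_0e_0^T$ and $z_j=\sqrt{3/\lambda}\,e_0+e_j$, with $j$ uniform in $\{1,\dots,2m\}$. Since $d_{W^*}(z_j)=4$, the constraint $d_W(z_j)>2$ has margin $1/2$.

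The matrix $I+3\sum_{j\text{ seen}}e_je_j^T$ is feasible and costs at most $mf(4)$. By Lemma 1(i), the learned $W$ therefore satisfies

$$f(e_0^TWe_0)\le mf(4)\le f(\lambda/3).$$

As $f$ is strictly increasing beyond one, $e_0^TWe_0\le\lambda/3$. The learned kernel is the identity off the span of the training vectors. So every unseen $j$ has $d_W(z_j)=1+(3/\lambda)e_0^TWe_0\le2$ and is an error. At least half of the indices are unseen. $\square$

## F Proof of Theorem 5

**Upper bound.** Assume $\mathcal L(W^\circ)<\infty$, and work in a finite-dimensional space containing a given prefix of the sequence. Suppose a mistake moves $W$ to $W'$. Since $W^\circ$ is feasible for the update, optimality of $W'$ gives

$$D_{\ell d}(W^\circ,W)-D_{\ell d}(W^\circ,W')-D_{\ell d}(W',W)=\langle W^{-1}-W'^{-1},W^\circ-W'\rangle\ge0.$$

The margin rose from at most zero to at least $\gamma/2$. By Lemma 1(iii), some eigenvalue $t$ of $W^{-1/2}W'W^{-1/2}$ has $|t-1|>\gamma/8$. Hence

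$$D_{\ell d}(W',W)\ge t-1-\ln t\ge\gamma^2/192.$$

The potential $D_{\ell d}(W^\circ,W)$ is nonnegative and is initially at most $\mathcal L_{\gamma/8}(W^*)$. The bound follows.

**Lower bound.** We again treat the eigenvalues in separate subspaces, and now choose all signs independently and uniformly. For each $\lambda$ with $|\lambda-1|>3\gamma$, we construct at least $(\lambda-1-\ln\lambda)/(384\gamma^2)$ questions. Each answer is uniform given the past, so any learner errs on half of them in expectation.

For $\lambda>1/4$, we have $\lambda-1-\ln\lambda\le3(\sqrt\lambda-1)^2$. The questions from the proof of Theorem 2 suffice.

For $\lambda\le1/4$, put $N=\lfloor1/(36\gamma^2)\rfloor$ and $q=\lfloor\log_4(1/\lambda)\rfloor$. If $\lambda=0$, let $q$ be arbitrarily large. With orthonormal vectors $e_0$ and $e_{s,j}$, define

$$w_0=e_0,\qquad w_s=w_{s-1}+\frac{2^{-s}}{\sqrt N}\sum_{j=1}^N\sigma_{s,j}e_{s,j}\quad(1\le s\le q).$$

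The numbers $n_s=\|w_s\|^2\in[1,4/3]$ do not depend on the signs. Take the eigenvector $w_q/\sqrt{n_q}$.

In stage $s$, ask about $z=w_{s-1}+2^{-s}e_{s,j}$ for $j=1,\dots,N$. These vectors depend only on signs from earlier stages. We have

$$d_W(z)=n_s-\frac{1-\lambda}{n_q}\Big(n_{s-1}+\frac{4^{-s}\sigma_{s,j}}{\sqrt N}\Big)^2=u_s-\sigma_{s,j}\,\frac{2(1-\lambda)n_{s-1}4^{-s}}{n_q\sqrt N},$$

where $u_s>0$ does not depend on the signs. The gap from $u_s$ is at least $4^{-s}/\sqrt N$. Since $\lambda\le4^{-s}$, we also have

$$d_W(z)\le\|z-w_q\|^2+\lambda\|z\|^2\le\big(4+\tfrac13+\tfrac43\big)4^{-s}\le6\cdot4^{-s}.$$

Every margin is thus at least $1/(6\sqrt N)\ge\gamma$. For $\lambda>0$, the number of questions is

$$Nq\ge\frac{\ln(1/\lambda)}{216\gamma^2}\ge\frac{\lambda-1-\ln\lambda}{384\gamma^2}.$$

Summing over the eigenvalues and fixing a choice of signs that is at least as bad as the average completes the proof. $\square$
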